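# Sparse + Low-Rank Dirty Models: Worst-Case Failure on Purely Sparse and Rank-One Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirty models estimate a parameter as a superposition of structured components. For sparse + group-sparse superpositions, the convex estimator is known to recover the sum without any incoherence between the components. We ask whether this survives when the groups are learned instead of given, which turns the group norm into the nuclear norm. It does not, even when one component is absent. For all large $p$ and every choice of weights, there is a $p\times p$ matrix, either of rank one or with $O(p\log p)$ nonzero entries, that the convex dirty program cannot uniquely recover from fewer than $cp^2$ linear measurements of any kind. Its denoising risk at large multiples of that matrix is at least a constant times the risk of the raw data. A single matrix with $O(p\log p)$ parameters requires $cp^{3/2}$ measurements under all weights at once. The examples have widely separated scales. The sparse one rests on a fact of independent interest: an invertible matrix with $O(p\log p)$ nonzero entries can have a polar factor whose entries are all $O(p^{-1/2})$. We show that this sparsity is optimal up to a factor $\log\log p$.

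## 1. Introduction

A single structural assumption is often too rigid for high-dimensional data. In multi-task regression, some features are shared across tasks and others matter to only a few. Dirty models (Jalali et al., 2010; Yang & Ravikumar, 2013) therefore write the parameter as a sum and penalize each summand separately. Most analyses need a condition that keeps the summands apart (Yang & Ravikumar, 2013; Gu & Banerjee, 2016).

Yang & Lozano (2017) removed this condition for sparse + group-sparse models by estimating only the sum. Their argument uses the fact that the two fitted components never have opposite signs in a coordinate. One consequence is that an unnecessary component is harmless. If the truth is purely sparse or purely group-sparse, the dirty estimator keeps the rate of the appropriate clean estimator.

This argument needs groups that are aligned with the coordinates. Suppose that the shared features are instead unknown linear combinations of the observed ones. Learning them amounts to minimizing the group norm over rotations, and

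$$\min_{O\text{ orthogonal}}\|OL\|_{1,2}=\|L\|_*,$$

where $\|\cdot\|_{1,2}$ sums the Euclidean norms of the rows (Argyriou et al., 2008). This gives the sparse + low-rank dirty model. *Is an unnecessary component still harmless, if only the sum is wanted?*

We show that in the worst case it removes all but a constant factor of the benefit of regularization. Below, $\lambda$ is the weight of the nuclear norm relative to the $\ell_1$ norm, and $c,C$ denote positive absolute constants.

- For $p$ a power of two, one matrix with at most $p\log_2p+1$ nonzero entries needs $p(p+1)/2$ measurements for every $\lambda\le0.99\sqrt p$ (Theorem 1). The sparsity of this construction is nearly optimal (Theorem 2).
- For large $p$ and each $\lambda\ge\sqrt p/2$, some rank-one matrix needs $cp^2$ measurements. At the customary weight $\lambda=\sqrt p$, if a Hadamard matrix of order $p$ exists, an explicit rank-one matrix needs all $p^2$ (Theorem 3).
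- For large $p$, one matrix with $O(p\log p)$ parameters needs $cp^{3/2}$ measurements for all $\lambda$ simultaneously (Theorem 4).

**Related work.** Guarantees for sparse + low-rank programs assume incoherence (Candès et al., 2011; Chandrasekaran et al., 2011) or bound the spikiness of the low-rank part (Agarwal et al., 2012). Under incoherence assumptions, Wright et al. (2013) and Tanner & Vary (2023) recover both components from a number of measurements within logarithmic factors of the number of parameters. The usual justification for incoherence is identifiability, which is no obstacle to estimating the sum.

The negative results that we know of concern other questions. Tanner et al. (2019) show that the sparse + low-rank set is not closed. Song et al. (2017) show that principal component pursuit can be a poor method for $\ell_1$ low-rank approximation, with a Hadamard matrix among their examples. Oymak et al. (2015) prove lower bounds for sums of norms on *simultaneously* structured signals, whereas our regularizer is an infimal convolution. Closest in spirit, März et al. (2023) show that signal recovery by $\ell_1$-synthesis is governed by the norm-minimizing representation, which may differ from the planted one. We show how extreme that difference can be for sparse + low-rank models.

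Section 2 sets up the problem, Sections 3 and 4 state the results, and the appendix contains the proofs.

## 2. Sparse + Low-Rank Dirty Models: Setup and Flat Dimension

For a real matrix, $\|\cdot\|_0$ counts the nonzero entries, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. For $\lambda>0$, the dirty norm is

$$\|\Theta\|_\lambda:=\min\{\|S\|_1+\lambda\|L\|_*:\ S+L=\Theta\}.$$

Its dual unit ball is $\{Z:\|Z\|_\infty\le1,\ \|Z\|_{\rm op}\le\lambda\}$. We consider two programs. Given a linear map $\mathcal X:\mathbb R^{p\times p}\to\mathbb R^n$, the noiseless program is

$$\underset{\Theta}{\text{minimize}}\ \|\Theta\|_\lambda\quad\text{subject to}\quad\mathcal X(\Theta)=\mathcal X(\Theta^*).\tag{1}$$

Given a noisy matrix $Y$ and a penalty level $\rho>0$, the denoiser is

$$\widehat\Theta:=\arg\min_\Theta\ \tfrac12\|Y-\Theta\|_F^2+\rho\|\Theta\|_\lambda .\tag{2}$$

One geometric quantity limits both. Call a subspace $V$ *flat* at $\Theta$ if $\|\cdot\|_\lambda$ is affine on a neighborhood of $\Theta$ in $\Theta+V$. The *flat dimension* $d_\lambda(\Theta)$ is the largest dimension of such a subspace.

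**Proposition 1.** *Let $d=d_\lambda(\Theta^*)$.*

*(a) If $n<d$, then for every $\mathcal X$, the matrix $\Theta^*$ is not the unique solution of (1).*

*(b) Let $Y=t\Theta^*+W$, where $W$ has independent standard normal entries. For every fixed $\rho$,*

$$\liminf_{t\to\infty}\ \mathbb E\|\widehat\Theta-t\Theta^*\|_F^2\ge d.$$

For the sparse + group-sparse norm built from $\ell_1$ and $\ell_{1,2}$, the flat dimension is at most $\|\Theta\|_0$. Indeed, deleting nonzero coordinates strictly decreases that norm. If a flat direction $\Delta$ left the support of $\Theta$, then restricting $\Theta\pm\epsilon\Delta$ to that support would contradict convexity. So the flat dimension never exceeds the number of parameters in that model. The next two sections show that this fails badly for $\|\cdot\|_\lambda$.

## 3. Lower Bounds for Purely Sparse Signals

For $A$ of full column rank, let $\mathrm{pol}(A):=A(A^\top A)^{-1/2}$ be its polar factor. By duality, $(S,L)=(0,\Theta)$ is an optimal decomposition of an invertible $\Theta$ exactly when $\|\mathrm{pol}(\Theta)\|_\infty\le1/\lambda$. An orthogonal matrix always has an entry of magnitude at least $p^{-1/2}$. Very sparse matrices come arbitrarily close to this limit.

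**Theorem 1.** *Let $p$ be a power of two and $\delta>0$. There is an invertible $\Theta^*\in\mathbb R^{p\times p}$ with*

$$\|\Theta^*\|_0\le p\log_2p+1,\qquad\|\mathrm{pol}(\Theta^*)\|_\infty<\frac{1+\delta}{\sqrt p}.$$

*For every $\lambda\le\sqrt p/(1+\delta)$, its only optimal decomposition is $(0,\Theta^*)$, and $d_\lambda(\Theta^*)\ge p(p+1)/2$. If $\mathcal X$ consists of $n<p^2$ independent standard Gaussian measurements, then almost surely $\Theta^*$ is not a solution of (1) for any such $\lambda$.*

The logarithm is nearly necessary for a polar factor this flat.

**Theorem 2.** *Let $p\ge3$, and let $A\in\mathbb R^{p\times p}$ be invertible with $\|\mathrm{pol}(A)\|_\infty\le1/\lambda$. Then*

$$\|A\|_0\ge c\,\lambda^2\frac{\log p}{\log\log p}.$$

**Remark 1.** Theorem 1 also applies when $\ell_1$ is replaced by any norm $\mathcal N$ that depends only on the absolute values of the entries. The proof is unchanged, provided $\lambda(1+\delta)\mathcal N^*(\mathbf 1_{p\times p})\le\sqrt p$. This includes three-component models with sparse, group-sparse and low-rank parts.

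**Remark 2.** A polynomial gap already occurs with moderate entries. We have

$$\begin{pmatrix}1&2\\0&1\end{pmatrix}=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}\cdot\frac1{\sqrt2}\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$

The Kronecker power of order $p$ of the left side therefore has a polar factor with entries $\pm p^{-1/2}$. Its flat dimension is at least $p(p+1)/2$ for all $\lambda\le\sqrt p$. It has only $p^{\log_23}$ nonzero entries, all integers between $1$ and $p$.

## 4. Lower Bounds for Rank-One Signals and Arbitrary Weights

Theorem 1 suggests raising the weight of the nuclear norm. Doing so moves the failure to the other clean model.

**Theorem 3.** *(a) Let $H$ be a Hadamard matrix of order $p$, and put $x_i=i\,8^{-i}$ and $v_i=8^{-i}$. The rank-one matrix $\Theta^*=Hxv^\top$ has $d_{\sqrt p}(\Theta^*)=p^2$. It has an optimal decomposition in which $L$ is invertible and $S$ has no zero entry.*

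*(b) For all $p\ge C$ and $\lambda\ge C$, there is a rank-one $\Theta^*\in\mathbb R^{p\times p}$ with $d_\lambda(\Theta^*)\ge c\min\{\lambda^4,p^2\}$.*

Together, Theorems 1 and 3 cover every weight.

**Corollary 1.** *For all $p\ge C$ and $\lambda>0$, there is a $\Theta^*\in\mathbb R^{p\times p}$, either of rank one or with at most $p\log_2p+1$ nonzero entries, such that $d_\lambda(\Theta^*)\ge cp^2$. Over this class, program (1) thus needs $cp^2$ measurements, and (2) has worst-case risk at least $cp^2$ for every fixed $(\rho,\lambda)$.*

For comparison, the appropriate clean norm recovers each matrix in this class with high probability from $O(p\log^2p)$ Gaussian measurements (Chandrasekaran et al., 2012). The order $p^2$ in Corollary 1 cannot be improved, since $p^2$ measurements determine any matrix and the raw data have risk $p^2$.

The matrix in Corollary 1 depends on $\lambda$. The next result shows that a polynomial gap remains in (1) even if $\lambda$ is chosen with knowledge of $\Theta^*$.

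**Theorem 4.** *For all $p\ge C$, there is a $\Theta^*=S^*+L^*\in\mathbb R^{p\times p}$ with $\|S^*\|_0\le p\log_2p$ and $\operatorname{rank}L^*\le C\log p$ such that $d_\lambda(\Theta^*)\ge cp^{3/2}$ for every $\lambda>0$.*

## 5. Concluding Remarks

Incoherence does more than make the components of a sparse + low-rank model identifiable. Some restriction on the signal is needed for the convex program to estimate even their sum at a near-optimal rate. The guarantee of Yang & Lozano (2017) therefore does not extend from given groups to learned ones.

Our bounds are worst-case statements about programs (1) and (2), and the denoising bounds concern large signal strength. We leave open whether the exponent $3/2$ in Theorem 4 can be raised to $2$, and whether the $\log\log p$ in Theorem 2 can be removed.

# Appendix

We write $\mathrm{gs}(B)$ for the matrix obtained by applying Gram–Schmidt to the columns of $B$, and $D_\epsilon:=\mathrm{diag}(\epsilon,\epsilon^2,\dots)$. We say that $Z$ *certifies* $(S,L)$ at weight $\lambda$ if

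$$\|Z\|_\infty\le1,\quad\|Z\|_{\rm op}\le\lambda,\quad\langle Z,S\rangle=\|S\|_1,\quad\langle Z,L\rangle=\lambda\|L\|_*.$$

Lemmas 1–4 are stated and proved in Appendix D.

## A. Proof of Proposition 1

Let $V$ be flat at $\Theta^*$, with dimension $d$.

**(a)** Take a nonzero $\Delta\in V\cap\ker\mathcal X$. For small $\epsilon$, the norms of the feasible points $\Theta^*\pm\epsilon\Delta$ average to $\|\Theta^*\|_\lambda$. One of them is therefore at least as good as $\Theta^*$.

**(b)** Optimality gives $\widehat\Theta-t\Theta^*=W-\rho Z_t$, where $Z_t$ is a subgradient of the norm at $\widehat\Theta$, and hence at $\widehat\Theta/t$. Fix $W$. The $Z_t$ are bounded, so $\widehat\Theta/t\to\Theta^*$, and every limit point of $Z_t$ is a subgradient at $\Theta^*$.

By flatness, all subgradients at $\Theta^*$ have the same projection $z$ onto $V$. The projection of the error onto $V$ thus converges to $\Pi_VW-\rho z$. Fatou's lemma gives the lower bound $d+\rho^2\|z\|_F^2$. □

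## B. Proofs for Purely Sparse Signals

### B.1. Proof of Theorem 1

The idea is that one additional dense column makes Gram–Schmidt carry out a whole stage of the fast Hadamard transform.

We show by induction that, for each power of two $k$, there is an invertible $B_k\in\mathbb R^{k\times k}$ with

$$\|B_k\|_0\le k\log_2k+1,\qquad\|\mathrm{gs}(B_k)\|_\infty<(1+\delta)/\sqrt k.$$

Take $B_1=1$. Given $B_k$, list the columns of $B_k\oplus B_k$ as $b_1,\dots,b_{2k}$, alternating between the two blocks. Their Gram–Schmidt vectors are $q_{2j-1}=(g_j,0)$ and $q_{2j}=(0,g_j)$, where $g_j$ is column $j$ of $\mathrm{gs}(B_k)$. For $\eta>0$, put

$$w_j^\pm=\frac{q_{2j-1}\pm q_{2j}}{\sqrt2},\qquad u_j=\sum_{i\ge j}\eta^{i-j}w_i^+,\qquad B_{2k}=[\,u_1,b_1,\dots,b_{2k-1}\,].$$

We added one column and removed one, so

$$\|B_{2k}\|_0\le2\|B_k\|_0+2k-1\le2k\log_2(2k)+1.$$

The first $2j-1$ columns of $B_{2k}$ have the same span as $q_1,\dots,q_{2j-2},u_j$. The first $2j$ columns have the same span as $q_1,\dots,q_{2j-1},u_j$. As $\eta\to0$, we have $u_j\to w_j^+$, and both lists remain linearly independent in the limit.

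Hence $B_{2k}$ is invertible, and its Gram–Schmidt vectors converge up to sign to $w_1^+,w_1^-,\dots,w_k^+,w_k^-$. These have entries of magnitude less than $(1+\delta)/\sqrt{2k}$. A small $\eta$ completes the induction.

By Lemma 2, the matrix $\Theta^*=B_pD_\epsilon$ satisfies the two displayed bounds of the theorem for small $\epsilon$. Let $Q=\mathrm{pol}(\Theta^*)$ and $Z=\lambda Q$, so that $\|Z\|_\infty<1$. Then $Z$ certifies $(0,QP)$ for every positive definite $P$. The norm is linear on this cone, so $d_\lambda(\Theta^*)\ge p(p+1)/2$. Any decomposition of $\Theta^*$ with $S\ne0$ costs strictly more than $\langle Z,\Theta^*\rangle$.

The polar factor is continuous, so $\|\cdot\|_\lambda=\lambda\|\cdot\|_*$ near $\Theta^*$. The only subgradient at $\Theta^*$ is therefore $\lambda Q$. Thus $\Theta^*$ solves (1) only if $Q$ lies in the span of the measurement matrices. For $n<p^2$ Gaussian measurements, this has probability zero. □

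### B.2. Proof of Theorem 2

Let $Q=\mathrm{pol}(A)$, let $\Omega$ be the support of $A$, and put $s=|\Omega|$ and $t=s/\lambda^2$. Since $s\ge p\ge\lambda^2$, we have $t\ge1$. Let $\sigma_1\ge\dots\ge\sigma_p>0$ be the singular values. Let $r_i$ and $r'_j$ count the nonzero entries in row $i$ and column $j$.

We will show that many scales of the spectrum each use about $\lambda^2$ entries, and that an entry nearly determines its scale. We write $\mathrm{Ent}$ for Shannon entropy.

We use the following uncertainty principle (Frank & Lieb, 2012, inequality (2.6)). If $\Gamma\succeq0$ has trace one and $Q$ is orthogonal, then

$$\mathrm{Ent}(\operatorname{diag}\Gamma)+\mathrm{Ent}(\operatorname{diag}Q\Gamma Q^\top)\ge-\operatorname{tr}(\Gamma\log\Gamma)-2\log\|Q\|_\infty.\tag{3}$$

**(a) Regular scales.** Let $E_k$ be the $k$-th elementary symmetric polynomial. By the Cauchy–Binet formula,

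$$E_k(\sigma)=\sum_{|I|=|J|=k}\det Q_{IJ}\det A_{IJ},\qquad E_k(\sigma^2)=\sum_{|I|=|J|=k}(\det A_{IJ})^2.$$

If $\det A_{IJ}\ne0$, then $\Omega$ contains a perfect matching between $I$ and $J$. So there are at most $\binom sk\le(es/k)^k$ such pairs. Hadamard's inequality gives $(\det Q_{IJ})^2\le(k/\lambda^2)^k$. By Cauchy–Schwarz,

$$E_k(\sigma)^2\le(et)^kE_k(\sigma^2)\le(et)^k\sigma_1\cdots\sigma_k\,E_k(\sigma).$$

For $2k\le j\le p$, it follows that

$$\sigma_1\cdots\sigma_k\binom{j-k}{k}\sigma_j^k\le E_{2k}(\sigma)\le(et)^{2k}\sigma_1\cdots\sigma_k\,\sigma_k^k.$$

Since $\binom{j-k}k\ge(j/2k)^k$, we obtain

$$j\sigma_j\le2(et)^2k\sigma_k.\tag{4}$$

Call $k$ *regular* if $j^{3/4}\sigma_j\le k^{3/4}\sigma_k$ for all $j\ge k$. Put $T=\lceil81(et)^8\rceil$. For any $k\le p$, a maximizer of $j^{3/4}\sigma_j$ over $j\ge k$ is regular. By (4), it lies in $[k,Tk)$.

**(b) A distribution on $\Omega$ for each regular scale.** We claim that for each regular $k$, there is a probability distribution $\pi$ on $\Omega$ with

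$$\mathrm{Ent}(\pi)\ge\log\lambda^2-C,\qquad\mathbb E_\pi\Big|\log k-\log\frac{s}{r_ir'_j}\Big|\le4\log t+C.\tag{5}$$

Rescale $A$ so that $\sigma_k=1$, and define

$$K=A(\mathrm{Id}+A^\top A)^{-1},\qquad\ell_i=[KA^\top]_{ii},\qquad\ell'_j=[A^\top K]_{jj}.$$

The positive vectors $\ell$ and $\ell'$ both sum to $\kappa:=\sum_j\sigma_j^2/(1+\sigma_j^2)$. Regularity gives $k/2\le\kappa\le3k$.

Draw a pair $(I,J)$ with $|I|=|J|$, of any size, with probability proportional to $(\det A_{IJ})^2$. For diagonal matrices $X,X'$ of variables, the generating function of this determinantal law is

$$\det(\mathrm{Id}+A^\top XAX')\big/\det(\mathrm{Id}+A^\top A).$$

Differentiating at $X=X'=\mathrm{Id}$ gives

$$\mathbb P(i\in I)=\ell_i,\qquad\mathbb P(j\in J)=\ell'_j,\qquad\mathbb P(i\in I,\,j\in J)=\ell_i\ell'_j+K_{ij}^2.$$

For each possible $(I,J)$, fix a perfect matching in $\Omega$. Let $x_{ij}$ be the probability that this matching contains $(i,j)$. Then $x$ has row sums $\ell$ and column sums $\ell'$. With $\omega_{ij}=\ell_i\ell'_j$, we also have $x_{ij}\le\omega_{ij}+K_{ij}^2$. Put $\pi=x/\kappa$, with marginals $\mu=\ell/\kappa$ and $\nu=\ell'/\kappa$, and let

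$$F_{ij}=\log\frac{x_{ij}}{\omega_{ij}}=\log\frac{\pi_{ij}}{\kappa\mu_i\nu_j}.$$

We first bound the positive part of $F$. Split the singular value expansion of $K$ as $\sum_{h\ge0}K_h$. Here $K_0$ collects the indices with $\sigma_j\ge1$, and for $h\ge1$, $K_h$ collects those with $\sigma_j\in[2^{-h},2^{1-h})$. Cauchy–Schwarz gives $|[K_h]_{ij}|\le2^h\sqrt{\omega_{ij}}$. By regularity, at most $k2^{4h/3}$ singular values are at least $2^{-h}$, so $\|K_h\|_F^2\le4k2^{-2h/3}$. Hence

$$\sum_{ij}|[K_h]_{ij}|^{5/2}\omega_{ij}^{-1/4}\le4k\,2^{-h/6}.$$

Minkowski's inequality now gives $\sum_{ij}|K_{ij}|^{5/2}\omega_{ij}^{-1/4}\le Ck$. At each entry, either $x_{ij}\le2\omega_{ij}$ or $x_{ij}\le2K_{ij}^2$. Therefore $\mathbb E_\pi e^{F/4}\le C$, and so $\mathbb E_\pi F_+\le C$.

Next, apply (3) to $\Gamma=A^\top K/\kappa$. Its eigenvalues are at most $1/\kappa$, and the two diagonals in (3) are $\nu$ and $\mu$. This gives

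$$\mathbb E_\pi F=\mathrm{Ent}(\mu)+\mathrm{Ent}(\nu)-\log\kappa-\mathrm{Ent}(\pi)\ge\log\lambda^2-\mathrm{Ent}(\pi)\ge-\log t.$$

The first half of (5) follows, and so does $\mathbb E_\pi|F|\le\log t+C$.

In particular, the Kullback–Leibler divergence of $\pi$ from the uniform law on $\Omega$ is at most $\log t+C$. Passing to marginals, the same bound holds for $\mu$ relative to $r/s$ and for $\nu$ relative to $r'/s$. The negative part of a log-likelihood ratio has mean at most one, so its absolute value has mean at most the divergence plus two. The second half of (5) thus follows from the identity

$$\log\kappa-\log\frac s{r_ir'_j}=\log(s\pi_{ij})-\log\frac{s\mu_i}{r_i}-\log\frac{s\nu_j}{r'_j}-F_{ij}.$$

**(c) Combining the scales.** Let $M=\lfloor\log_Tp\rfloor+1$. For $0\le m<M$, choose a regular $k_m\in[T^m,T^{m+1})$, with distribution $\pi_m$ as in (5). Draw $m$ uniformly, and then draw an entry $\zeta=(i,j)$ from $\pi_m$.

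By (5), the estimate $\widehat m=\lfloor\log_T(s/(r_ir'_j))\rfloor$ satisfies $\mathbb E|m-\widehat m|\le C$. An integer variable with bounded absolute mean has bounded entropy, so $\mathrm{Ent}(m\mid\zeta)\le C$. Therefore

$$\log s\ge\mathrm{Ent}(\zeta)=\mathrm{Ent}(\zeta\mid m)+\log M-\mathrm{Ent}(m\mid\zeta)\ge\log\lambda^2+\log M-C.$$

Thus $t\ge cM$, so $t\log(et)\ge c\log p$. This implies the theorem. □

## C. Proofs for Rank-One Signals and Arbitrary Weights

### C.1. Proof of Theorem 3

**(a) The Hadamard case.** Let $D=D_{1/8}$ and $G_{ij}=\min(i,j)$. The matrix $G$ is positive definite, and its inverse is tridiagonal with absolute row sums at most $4$. Hence $P=D(G-\frac15\mathrm{Id})D$ is positive definite. Since $i-\min(i,j)=(i-j)_+$,

$$xv^\top=P+BD^2,\qquad B_{ij}=\tfrac15\mathbb 1\{i=j\}+(i-j)_+\,8^{-(i-j)}.$$

In each column of $B$, the off-diagonal entries are nonnegative and sum to at most $8/49<1/5$. So $S=HBD^2$ has the sign pattern of $H$, with no zeros.

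The matrix $L=HP$ is invertible and satisfies $\langle H,L\rangle=p\operatorname{tr}P=\sqrt p\|L\|_*$. Thus $H$ certifies $(S,L)$ at weight $\sqrt p$, and Lemma 1 gives the claim.

**(b) General weights.** We append rows that adjust the operator norm continuously and preserve the rank.

Let $H$ be an $N\times k$ sign matrix with $H^\top H=N\,\mathrm{Id}$, where $N=0$ is allowed. For $w\in[102,106]$, take $uv^\top-\Sigma=QP$ from Lemma 3. Let $R:\mathbb R^{k+1}\to\mathbb R^{100k+101}$ be the isometry that sends the basis vectors to normalized indicators of disjoint sets. The first set has size $101$, and the others have size $100$. Define

$$G=\begin{pmatrix}HQ^\top\\ \sqrt w\,R\end{pmatrix},\qquad Z=GQ=\begin{pmatrix}H\\ \sqrt w\,RQ\end{pmatrix},\qquad L=ZP,\qquad S=G\Sigma.$$

Then $S+L=Guv^\top$ has rank one. We claim that

$$Z\text{ certifies }(S,L)\text{ at weight }\sqrt{N+w},\qquad\|S\|_0\ge(N+100)k.\tag{6}$$

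We have $Z^\top Z=(N+w)\mathrm{Id}$ and $P\succ0$, which gives the two spectral conditions. For the entrywise conditions, consider the two blocks.

- In the lower block, column $j$ of $S$ is positive on the $j$-th set and zero elsewhere. By Lemma 3, column $j$ of $Z$ equals $1$ on that set. Its other entries have magnitude at most $\frac23\sqrt{1.06}<1$.
- In the upper block, column $j$ of $S$ is $\Sigma_{jj}\sum_lQ_{jl}h_l$, where $h_l$ is column $l$ of $H$. Since $Q_{jj}>2/3\ge\sum_{l\ne j}|Q_{jl}|$, it has the signs of $h_j$ and no zeros.

This proves (6).

It remains to choose the sizes. Suppose first that $\lambda^2\le p^2/2$, and put $g=\lceil2\lambda^2/p\rceil\le p$. Write $\lambda^2/g=N+w$, with $N$ divisible by $4$ and $w\in[102,106)$. For large $p$ and $\lambda$,

$$\tfrac18\min\{\lambda^2,p\}\le N\le p/2,\qquad Ng\ge\lambda^2/2.$$

Take $k=\lfloor\min\{N/400,\,p/g\}\rfloor\ge1$, and take $H$ from Lemma 4. Repeat every column of the construction $g$ times. The result has $N+100k+101\le p$ rows and $kg\le p$ columns, and we pad it with zeros. By (6) and Lemma 1, its flat dimension at weight $\sqrt{g(N+w)}=\lambda$ is at least

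$$Nkg\ge\tfrac N2\min\{Ng/400,\,p\}\ge c\min\{\lambda^4,p^2\}.$$

If $\lambda^2>p^2/2$, let $\Theta^*$ be a $p\times\lfloor p/2\rfloor$ block of ones padded with zeros. Then $Z=\Theta^*$ certifies $(\Theta^*,0)$, and Lemma 1 applies again. □

### C.2. Proof of Corollary 1

If $\lambda\le\sqrt p/2$, apply Theorem 1 with $\delta=0.1$ to the largest power of two not exceeding $p$, and pad with zeros. Otherwise apply Theorem 3(b). The statistical conclusions follow from Proposition 1, because the class is closed under positive scaling. □

### C.3. Proof of Theorem 4

When $N=0$, the rank-one matrix in (6) is $\sqrt w\,Ruv^\top$. Up to scale, it does not depend on $w$. By Lemma 1, the single matrix $\Theta_{k,g}=(Ruv^\top)\otimes\mathbf 1_{g\times g}$ therefore satisfies

$$d_\lambda(\Theta_{k,g})\ge100kg^2\quad\text{for all }\lambda\in[g\sqrt{102},\,g\sqrt{106}].\tag{7}$$

Put $g_i=\lceil1.01^i\sqrt p/50\rceil$ for those $i\ge0$ with $g_i\le p^{3/4}$, and put $k_i=\lceil10^{-7}p^{3/2}/g_i^2\rceil$. There are $O(\log p)$ such indices. Since $\sqrt{106/102}>1.019$, the intervals in (7) cover $[\sqrt p/4,\,p^{3/4}]$ for large $p$.

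The blocks $\Theta_{k_i,g_i}$ have more rows than columns. Their total number of rows is at most

$$\sum_i\big(10^{-5}p^{3/2}/g_i+201g_i\big)\le0.06p+O(p^{3/4}).$$

Let $\Theta^*$ be the direct sum of these blocks and two more, padded with zeros.

- The first is the matrix of Theorem 1, with $\delta=0.1$ and order in $(p/8,p/4]$. It handles $\lambda\le\sqrt p/4$.
- The second is the all-ones matrix of order $\lfloor p^{3/4}\rfloor$. It handles $\lambda\ge p^{3/4}$.

For each $\lambda$, some block has flat dimension at least $cp^{3/2}$, and so does $\Theta^*$ by Lemma 1. Take $S^*$ to be the block from Theorem 1, and $L^*$ to be the sum of the rank-one blocks. □

## D. Useful Lemmas for Proofs

**Lemma 1.** *Suppose that $Z$ certifies $(S,L)$ at weight $\lambda$. Then this decomposition is optimal, and $d_\lambda(S+L)\ge\|S\|_0$. Tensoring $Z,S,L$ with $\mathbf 1_{g\times h}$ gives a certificate at weight $\lambda\sqrt{gh}$. Finally, the flat dimension of a direct sum is at least that of each block.*

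*Proof.* Every decomposition of $S+L$ costs at least $\langle Z,S+L\rangle$, and $(S,L)$ attains this value. The certificate remains valid when $S$ is perturbed slightly on its support, so those directions are flat.

Tensoring multiplies inner products and $\ell_1$ norms by $gh$, and operator and nuclear norms by $\sqrt{gh}$. For the last claim, take direct sums of primal and dual optimizers. This shows that the norm is additive over diagonal blocks. □

The next lemma is a standard property of graded matrices (cf. Stewart, 1984).

**Lemma 2.** *As $\epsilon\downarrow0$, $\mathrm{pol}(BD_\epsilon)\to\mathrm{gs}(B)$, uniformly on compact sets of matrices of full column rank.*

*Proof.* Let $B_\epsilon\to B$ along a sequence, and write $B_\epsilon=Q_\epsilon R_\epsilon$ with $Q_\epsilon=\mathrm{pol}(B_\epsilon D_\epsilon)$. The $R_\epsilon$ are bounded, and $R_\epsilon D_\epsilon$ is symmetric positive definite. So $[R_\epsilon]_{jj}>0$, and $[R_\epsilon]_{ij}=\epsilon^{i-j}[R_\epsilon]_{ji}\to0$ for $i>j$. Every limit point of $(Q_\epsilon,R_\epsilon)$ is therefore the unique QR factorization of $B$ with positive diagonal. □

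The following lemma says that a rank-one perturbation of a *negative* diagonal matrix can have a polar factor close to the *positive* identity, with a prescribed diagonal.

**Lemma 3.** *For each $k\ge1$, there are nonzero $u\in\mathbb R^{k+1}$ and $v\in\mathbb R^k$ with the following property. For every $w\in[102,106]$, there is a $(k+1)\times k$ diagonal matrix $\Sigma$ with positive diagonal such that*

$$uv^\top-\Sigma=QP,\qquad Q^\top Q=\mathrm{Id},\qquad P\succ0,$$

$$Q_{11}=\sqrt{101/w},\qquad Q_{jj}=\sqrt{100/w}\ \ (2\le j\le k),\qquad\max_i\sum_{l\ne i}|Q_{il}|\le\tfrac23.$$

*Proof.* **(a) Gram–Schmidt vectors.** Fix $\xi\in(0,\infty)^{k+1}$ with $\xi_1=1$. Write $\xi_{\le j}$ for its truncation to the first $j$ coordinates. For small $\eta>0$, put

$$u_i=(-\eta)^{i-1},\qquad a_j=\langle u,\xi\rangle/\xi_j>0,\qquad b_j=u-a_je_j,\qquad B=[b_1,\dots,b_k].$$

Let $U_j=\operatorname{span}(u,e_1,\dots,e_{j-1})$, and let $x_j$ be the orthogonal projection of $\xi$ onto $U_j$. As $\eta\to0$,

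$$x_j\to\xi_{\le j},\qquad[x_j]_j=\frac{u_j\sum_{i\ge j}u_i\xi_i}{\sum_{i\ge j}u_i^2}=\xi_j-\eta\xi_{j+1}+O(\eta^2)\quad(j\le k).$$

The vectors $b_1,\dots,b_j$ lie in the $j$-dimensional space $U_{j+1}\cap\xi^\perp$. So does

$$y_j=\|x_{j+1}\|^2x_j-\|x_j\|^2x_{j+1}.$$

This vector is orthogonal to $U_j\cap\xi^\perp$, and hence to $b_1,\dots,b_{j-1}$. Also, for small $\eta$,

$$\langle y_j,b_j\rangle=\|x_{j+1}\|^2a_j\big(\xi_j-[x_j]_j\big)>0.$$

Thus $B$ has full column rank, and $y_j/\|y_j\|$ is column $j$ of $\mathrm{gs}(B)$.

**(b) The limit.** Put $\gamma_j=\xi_j/\|\xi_{\le j}\|$, so that $\gamma_1=1$. By (a), $\mathrm{gs}(B)$ converges, locally uniformly in $\xi$, to the generalized Helmert matrix

$$\bar Q_{ij}=\frac{\gamma_{j+1}\xi_i}{\|\xi_{\le j}\|}\ \ (i\le j),\qquad\bar Q_{j+1,j}=-\frac{\|\xi_{\le j}\|}{\|\xi_{\le j+1}\|},\qquad\bar Q_{ij}=0\ \ (i>j+1).$$

Its diagonal is $z=(\gamma_j\gamma_{j+1})_{j\le k}$. The vector $(\gamma_2,\dots,\gamma_{k+1})$ ranges over $(0,1)^k$, and the map $\xi\mapsto z$ is a homeomorphism onto an open set $\mathcal O\subset\mathbb R^k$. We use $z$ as the parameter.

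The required diagonal $z(w)$ lies in $\mathcal O$: let $\gamma_2,\gamma_3,\dots$ alternate between $\sqrt{101/w}$ and $\sqrt{100/101}$. At this point,

$$\|\xi_{\le j}\|/\|\xi_{\le j+1}\|=(1-\gamma_{j+1}^2)^{1/2}\le\tfrac14.$$

So the off-diagonal absolute row sums of $\bar Q$ are at most $\frac14+\sum_{l\ge1}4^{-l}=\frac7{12}$.

**(c) An exact diagonal.** Let $\mathcal T$ be the closed $\delta$-neighborhood of the compact curve $\{z(w):w\in[102,106]\}$. Choose $\delta>0$ so small that $\mathcal T\subset\mathcal O$ and the row sums above are at most $0.6$ on $\mathcal T$.

Choose $\eta$ small, and then choose $\epsilon$ small using Lemma 2. For all $z\in\mathcal T$, the matrix $Q(z)=\mathrm{pol}(B(z)D_\epsilon)$ then has diagonal within $\delta$ of $z$, and off-diagonal absolute row sums at most $2/3$. These choices do not depend on $w$.

For each $w$, the continuous map

$$z\mapsto z(w)+z-\operatorname{diag}Q(z)$$

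sends the closed $\delta$-ball about $z(w)$ into itself. By Brouwer's theorem it has a fixed point, at which $\operatorname{diag}Q(z)=z(w)$. Finally, $B(z)D_\epsilon=uv^\top-\Sigma$ with $v_j=\epsilon^j$ and $\Sigma_{jj}=a_j\epsilon^j$. □

The last lemma is known. Stacking Paley matrices in this way appears in work on partial Hadamard matrices (see de Launey & Gordon, 2001).

**Lemma 4.** *For every sufficiently large multiple $N$ of $4$ and every $k\le N/4$, there is an $N\times k$ sign matrix with orthogonal columns.*

*Proof.* Every large odd integer $m$ is a sum of three primes, each within $m^{3/5}$ of $m/3$ (Matomäki et al., 2017, Theorem 1.1). Write $N/2-3=q_1+q_2+q_3$ in this way. A Hadamard matrix of order $2(q+1)$ exists for every odd prime $q$ (Paley, 1933). The three orders $2(q_i+1)$ sum to $N$, and each is at least $N/4$. Stack the first $k$ columns of the three matrices. □
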